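# Universality of Data Augmentation for Arbitrary Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing universality theorems for data augmentation require the estimator to be smooth and stable, or to come from a specific model. We show that no condition on the estimator is needed if the data are shuffled and the augmentations of different observations overlap. Suppose each of $n$ observations is augmented $k$ times, and that an augmented point has, given its source, density at most $L$ relative to its marginal law. Under a spectral gap condition, the joint law of two augmentations of one observation determines the law of every estimator, up to $O(kL/\sqrt n)$ in total variation. More generally, the joint law of $r$ augmentations does so if $kL=o(n^{1-1/r})$, and each of these thresholds is sharp. For $kL=o(\sqrt n)$, the pooled augmented data are indistinguishable from $nk$ independent draws from a density perturbed by one Gaussian field. Guarantees for independent data therefore carry over at sample size $nk$. The main tool is an inequality that derives from symmetry the stability needed in Lindeberg's method.

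## 1. Introduction

Data augmentation replaces each training point by several randomly transformed copies, called *views*. Views of the same point are dependent, so the theory for independent samples does not apply to the enlarged data set. One would like to know which features of this dependence affect a learning algorithm, and how many independent observations the enlarged set is worth.

Huang, Orbanz and Austern [10] approached these questions through universality. They proved that an augmented estimator depends on the data only through two moments, provided it is three times differentiable and its derivatives are small. Later work treats logistic regression [13], random feature regression [14] and ridgeless regression [11]. Earlier results on variance reduction concern parametric estimators under invariance [4]. All of these use the form of the estimator. None applies to a deep network trained for many epochs, a decision tree, or a pipeline that includes model selection.

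This article proves a universality theorem that covers all such procedures at once. Its conditions concern only the augmentation, and its conclusion holds in total variation. We also determine the range of parameters in which a theorem of this kind can hold.

### 1.1. A non-technical overview

We arrange the views in an $n\times k$ array, with one row for each observation. A column can be thought of as a training epoch. The algorithm receives each column in random order, and is otherwise arbitrary. The augmentation enters through two numbers. The first, $L$, bounds how much a view reveals about its source. The second, $\delta$, is a spectral gap that measures how well the views of different observations are connected. In this overview, $\delta$ is treated as a constant.

**Key findings.**

**1) Two views determine every estimator.** If two augmentations induce the same law on a pair of views, then (Theorem 1)
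$$
d_{\rm TV}\bigl(f(\text{first augmented data set}),\,f(\text{second augmented data set})\bigr)\;\lesssim\;kL/\sqrt n
$$
for every $f$. The bound involves neither the dimension of the data nor that of the output.

**2) There is a sequence of sharp thresholds.** The law of $r$ views determines every estimator if $kL=o(n^{1-1/r})$. If $kL\gg n^{1-1/r}$, there are two augmentations with the same $r$-view law that a single statistic separates with probability tending to one (Theorem 2).

**3) The dependence reduces to one Gaussian field.** If $kL=o(\sqrt n)$, the pooled views behave like $nk$ independent draws from a random density. This density differs from the marginal law of a view by a Gaussian perturbation of order $n^{-1/2}$ (Theorem 3).

**4) Learning guarantees transfer.** An algorithm that achieves risk $\rho(N)$ from $N$ independent observations, uniformly over nearby distributions, achieves risk $2\rho(nk)$ from augmented data (Corollary 5). Here risk is measured under the law of a view.

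These results complement those of [10] and do not contain them. They exclude noiseless group actions on continuous data, for which $L$ is typically infinite. They also give nothing for coordinatewise noise of constant size in dimension proportional to $n$, where $L$ is exponentially large. Theorem 2 shows that some restriction on $L$ is unavoidable once the estimator is arbitrary.

**Structure of the article.** Section 2 contains definitions, and Section 3 the main theorem and its converse. Section 4 constructs Gaussian surrogates. Section 5 draws consequences for learning rates and discusses related work. Proofs are in the appendices.

## 2. Definitions

**Data and augmentation.** Let $X_1,\dots,X_n$ be i.i.d. with law $\pi$, and let $k\ge2$. Let $\phi_{ij}$, for $i\le n$ and $j\le k$, be i.i.d. random maps, independent of the data. The augmented data are the array
$$
\Phi\mathcal X=(Y_{ij})_{i\le n,\,j\le k},\qquad Y_{ij}=\phi_{ij}X_i .
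$$
All sample spaces are standard Borel. Write $Q_x$ for the law of $\phi_{11}x$ and $\mu$ for the law of $Y_{11}$. By an *augmentation* we mean the pair $(\pi,Q)$, which may depend on $n$. Its *$r$-view law* is $\mathbb E[Q_X^{\otimes r}]$. Throughout, $X\sim\pi$, and $Y,Y'$ are independent draws from $Q_X$ given $X$.

**Estimates.** A measurable function $f$ of the array, with any range, is *column-symmetric* if it is unchanged when the entries of any one column are permuted. It is *symmetric* if it is unchanged by all permutations of the $nk$ entries.

Bounds for column-symmetric $f$ apply to any randomized algorithm that is run after each column has been shuffled independently. Indeed, given the array, the probability of any event concerning the output is a column-symmetric function with values in $[0,1]$. An example is $k$ epochs of stochastic gradient descent, with reshuffling and new transformations in each epoch. Likewise, bounds for symmetric $f$ apply to any algorithm that is run after all views have been shuffled together.

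**Covariance structure.** Let $L^2_0(\mu)$ be the space of centered square-integrable functions. Define an operator $0\preceq K\preceq I$ on it by
$$
\langle g,Kh\rangle=\mathrm{Cov}[g(Y),h(Y')] .
$$
The two-view law determines $(\mu,K)$, and conversely. On coordinate functions, $K$ gives the matrix $\Sigma_{12}$ of [10]. It is also the normalized adjacency operator of the augmentation graph of [8]. For $g\in L_0^2(\mu)$,
$$
\mathrm{Var}\Bigl[\frac1{nk}\sum_{i,j}g(Y_{ij})\Bigr]=\frac{\|g\|^2+(k-1)\langle g,Kg\rangle}{nk}. \tag{1}
$$

**Measuring overlap.** The following condition takes the place of noise stability.

**Assumption 1.** *There are $L\ge1$ and $\delta\in(0,1]$ such that*

*(i) each $Q_x$ has a density $q_x\le L$ with respect to $\mu$;*

*(ii) $\|K\|_{op}\le1-\delta$, or equivalently $\mathbb E\,\mathrm{Var}[g(Y)\mid X]\ge\delta\,\mathrm{Var}[g(Y)]$ for all $g\in L^2(\mu)$.*

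For example, if $Q_x\le e^\alpha Q_{x'}$ for all $x,x'$, as for Laplace noise on bounded data, one can take $L=e^\alpha$ and $\delta=e^{-\alpha}$. The assumption is preserved if further independent random transformations, such as crops or rotations, are applied to the views. Gaussian noise is treated in Section 4.

We write $u_x=q_x-1$. Then $K$ has kernel $\mathbb E[u_X(y)u_X(y')]$. Under Assumption 1,
$$
\|u_x\|^2\le L,\qquad \mathbb E[u_X(y)^2]\le L\ \text{ for a.e. }y,\qquad \|K\|_{HS}^2\le\mathrm{Tr}\,K\le L . \tag{2}
$$

## 3. Theoretical results

**Theorem 1 (Main result).** *Let $r\ge2$. Suppose two augmentations satisfy Assumption 1 with constants $L$ and $\delta$, and have the same $r$-view law. Let $\Phi\mathcal X$ and $\Phi'\mathcal X'$ be the corresponding augmented data. Then, for all $n$ and $k$ and every column-symmetric $f$,*
$$
d_{\rm TV}\bigl(f(\Phi\mathcal X),f(\Phi'\mathcal X')\bigr)\;\le\;\sqrt{\frac n\delta}\,\Bigl(\frac{10^4\,r^2\,kL}{\delta n}\Bigr)^{r/2}.
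$$

For $r=2$, the bound is a constant multiple of
$$
\kappa:=\frac{kL}{\delta^{3/2}\sqrt n}.
$$
For fixed $r$ and $\delta$, it tends to zero exactly when $kL=o(n^{1-1/r})$. This range cannot be enlarged, however the product $kL$ is divided between its factors.

**Theorem 2 (Sharpness).** *Fix $r\ge2$. Let $k=k_n\ge r+1$ and $L=L_n\ge2$ satisfy $kL/n^{1-1/r}\to\infty$. For each $n$, there are two augmentations with the following properties. They have the same data distribution, and both leave it invariant in the sense that $\mu=\pi$. They have the same $r$-view law, and satisfy Assumption 1 with constants $L$ and $\delta=3/4$. Yet*
$$
d_{\rm TV}\bigl(f_n(\Phi\mathcal X),f_n(\Phi'\mathcal X')\bigr)\to1
$$
*for some column-symmetric $f_n$. If $k\le n$, then $f_n$ can be chosen symmetric.*

**Remark 1 (Comments on the main theorem).**

*(i) Two views are needed.* For fixed augmentations and fixed $k$, the averages in (1) are asymptotically normal. If the distance tends to zero for every $f$, the two augmentations must therefore share $\mu$ and $K$.

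*(ii) The dependence does not vanish.* Theorem 1 compares two dependent data sets, and neither has to resemble an i.i.d. sample. If $K\neq0$ is fixed and $k\to\infty$, a single average separates both from i.i.d. data.

*(iii) Labels.* An augmentation that preserves a nonconstant class label violates Assumption 1(ii). With finitely many classes, it suffices that the assumption holds within each class. Given the labels, the classes are independent augmented samples of sizes $n_c$, and can be replaced one at a time. Theorem 1 then holds with the sum over classes of the bounds at $n_c$, each capped at one and averaged over the labels. The same applies to Theorem 3 below, with $kn_c$ surrogates and a separate field for class $c$.

*(iv) The gap.* We do not claim that the dependence on $\delta$ is optimal.

## 4. Gaussian surrogates

By Theorem 1, the pair $(\mu,K)$ determines the law of every estimator. For symmetric estimators, that law can be generated explicitly. Let $(\lambda_a,\psi_a)$ be the nonzero eigenvalues and corresponding orthonormal eigenfunctions of $K$. Let $\xi_a$ be i.i.d. standard normal variables, and put
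$$
\zeta=\sum\nolimits_a\sqrt{\lambda_a}\,\xi_a\psi_a\in L^2_0(\mu).
$$
This is a Gaussian field with covariance $K$.

To keep densities positive, fix a smooth function $\chi$ with $|\chi|\le\frac14$, $0\le\chi'\le1$, and $\chi(v)=v$ for $|v|\le\frac18$. For $t\ge0$, define the random probability measure
$$
\nu_t=\Bigl(1+\chi(t\zeta)-\int\chi(t\zeta)\,d\mu\Bigr)\mu .
$$
Its density lies in $[\frac12,\frac32]$.

**Theorem 3 (Gaussian surrogates).** *Suppose Assumption 1 holds. Given $\zeta$, let $Z_1,\dots,Z_{nk}$ be i.i.d. with law $\nu_\tau$, where $\tau^2=(k-1)/(nk)$. There is an absolute constant $C$ such that, for every symmetric $f$,*
$$
d_{\rm TV}\bigl(f(\Phi\mathcal X),f(Z_1,\dots,Z_{nk})\bigr)\le C\kappa .
$$

The surrogates depend on the augmentation only through $(\mu,K)$. Theorem 2 with $r=2$ therefore shows that the range $kL=o(\sqrt n)$ is optimal for $3\le k\le n$. The bound on the densities can be relaxed.

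**Proposition 4 (Unbounded densities).** *Suppose the densities $q_x$ exist and Assumption 1(ii) holds. For $L\ge1$, let*
$$
\theta^2=\mathbb E\bigl[q_X(Y)\,\mathbb I\{q_X(Y)>L\}\bigr].
$$
*If $\theta\le\delta/4$, then Theorem 3 holds with the bound $C(\kappa+\sqrt{nk}\,\theta)$.*

**An example: noise injection.** Let $Y_{ij}=X_i+\sigma\,\mathcal N(0,I_d)$, where the data have diameter at most $D\sigma$. Jensen's inequality, applied to the Lebesgue density of $\mu$, gives
$$
\log q_X(Y)\le D^2/2+\langle Y-X,\,X-\mathbb EX\rangle/\sigma^2 .
$$
Given $X$, the last term is centered normal with variance at most $D^2$. Hence $\theta$ decays faster than any power of $L$.

The $\chi^2$-divergence between any $Q_{x'}$ and $Q_x$ is at most $e^{D^2}-1$. Thus $(Q_{x'}g-Q_xg)^2\le(e^{D^2}-1)\mathrm{Var}_{Q_x}[g]$, and one can take $\delta=e^{-D^2}$. For fixed $D$, the error is $k\,n^{-1/2+o(1)}$, uniformly in the dimension, the data distribution and the estimator.

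## 5. Learning rates and effective sample size

Call $\nu$ *admissible* if it has a density in $[\frac12,\frac32]$ with respect to $\mu$. For a nonnegative loss, write $\mathcal R_\nu(h)$ for the risk of a predictor $h$ under $\nu$. Write $\mathcal E_\nu(h)$ for its excess risk over a fixed reference class.

**Corollary 5.** *Suppose Assumption 1 holds and $f$ is symmetric.*

*(i) Suppose that, for every admissible $\nu$, training on $nk$ i.i.d. draws from $\nu$ gives $\mathcal R_\nu(f)\le\rho(nk)$ with probability at least $1-\beta$. Then, with probability at least $1-\beta-C\kappa$,*
$$
\mathcal R_\mu(f(\Phi\mathcal X))\le2\rho(nk).
$$

*(ii) Suppose the same hypothesis holds for $\mathcal E_\nu$, and the loss is at most one. Then, with probability at least $1-2\beta-C\kappa$,*
$$
\mathcal E_\mu(f(\Phi\mathcal X))\le\rho(nk)+\frac{\sqrt{\mathrm{Tr}\,K}+\sqrt{2\log(1/\beta)}}{\sqrt n}.
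$$

*(iii) Suppose $f$ depends only on the views that fall in a set $A$. Then its law is within $C\kappa+2\sqrt{kL\,\mu(A)}$, in total variation, of its law under $nk$ i.i.d. draws from $\mu$.*

Augmentation thus has three separate effects. It changes the target distribution from $\pi$ to $\mu$, it raises the sample size to $nk$, and it perturbs $\mu$ by a field of order $n^{-1/2}$. Averages respond to the field, which accounts for the second term in (1). Local statistics, such as kernel estimates with compact support and shrinking bandwidth, do not. For fixed $k$ and a fixed augmentation, they have the same limit laws as under $nk$ independent observations.

**Remark 2 (Related work).**

(i) A shuffled array with two columns is a *broken sample*. Bai and Hsing [1] and Jiao, Wu and Xu [9] determine when it can be distinguished from independent data. Han and Niles-Weed [7] compare a shuffled sample of independent, non-identical variables with an i.i.d. sample. Their indistinguishability bounds rest on second moments relative to a product measure, which can grow exponentially in $\mathrm{Tr}\,K$. Theorems 1 and 3 allow $k$ and $\mathrm{Tr}\,K$ to grow polynomially in $n$.

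(ii) The result closest to our Lemma 6 is [7, Theorem 1.6]. It bounds the effect of changing one component of a shuffled sample by $n^{-1/2}$ times a constant exponential in the $\chi^2$-capacity. That theorem treats fixed components, whereas ours are drawn at random. Lemma 6 covers interactions of higher order, and its bound does not involve $L$. The idea that shuffling hides a single point is also familiar from differential privacy [6].

(iii) On finite alphabets, Valiant and Valiant [15] prove a central limit theorem in total variation for histograms of independent observations. A sequence of thresholds resembling that in Theorem 2 occurs for Wishart matrices [5]. The constant $L$ is a sup-norm version of the augmentation complexity of [16]. Replacing one row at a time follows [3, 10], and matching moments to construct hard pairs follows [12].

# Appendices

Appendix A proves the stability inequality. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E proves Proposition 4 and Corollary 5.

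**Notation.** We identify a function in $L^2(\mu^m)$ with the signed measure of which it is the density. For a signed measure $A$, we write $F(A)=\int F\,dA$. Hilbert spaces are separable. The letter $C$ denotes absolute constants, except in Appendix C, where constants may depend on $r$.

## A. Auxiliary results

A square-integrable function $F$ of independent variables is the orthogonal sum of its Hoeffding components
$$
F_B=\prod_{s\in B}(I-\mathbb E_s)\prod_{s\notin B}\mathbb E_s\,F ,
$$
where $\mathbb E_s$ integrates out variable $s$. The next lemma shows that independent points have little influence when they are shuffled into augmented data.

**Lemma 6 (Symmetry implies stability).** *Suppose Assumption 1 holds, $b\ge3$, and $\delta b\ge200\,kL\log b$. Put $\eta^2=16/(\delta b)$. Let $F$ be a Hilbert-valued function, with $\|F\|\le1$, of $b$ augmented rows and of independent spare points $V_s\sim\mu$, $s\in S$. Let $F_B$, for $B\subseteq S$, be the Hoeffding components of $\mathbb E[F\mid V]$.*

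*(i) If the spare points form one or two extra rows and $F$ is column-symmetric, then $\sum_{|B|=m}\|F_B\|^2\le\eta^{2m}$ for $1\le m\le k$.*

*(ii) If $|S|\le4$ and $F$ is symmetric in all points, then $\sum_{|B|=m}\|F_B\|^2\le(2\eta^2/k)^m$ for $1\le m\le4$.*

*Proof.* Treat each $W_i=(X_i,Y_{i1},\dots,Y_{ik})$ as one variable. Let $F_{B,A}$, for $B\subseteq S$ and $A\subseteq[b]$, be the Hoeffding components of $F$ with respect to $(V_s)$ and $(W_i)$. Set
$$
a_{m,l}=\sum_{|B|=m,\,|A|=l}\|F_{B,A}\|^2\le1 .
$$
We have to bound $a_{m,0}$.

*Step 1: One swap.* Fix $s\in B$ and $i\notin A$, and write $B'=B\setminus\{s\}$ and $A'=A\cup\{i\}$. In case (i), let $j$ be the column of $s$. In case (ii), let $j$ be any column. Then $F$ is unchanged when $V_s$ and $Y_{ij}$ are exchanged.

The sum $F_{B',A}+F_{B,A}+F_{B',A'}+F_{B,A'}$ is obtained from $F$ by operators that act on variables other than $V_s$ and $W_i$. It therefore has the same symmetry. So does its integral over the views $Y_{ij'}$, $j'\ne j$, given $X_i$.

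Suppress the variables $V_{B'}$ and $W_A$. As a function of $(V_s,X_i,Y_{ij})=(v,x,y)$, this integral is
$$
F_{B',A}+g_1(v)+g_2(x,y)+g_3(v,x,y).
$$
Here $g_1=F_{B,A}$, and $g_2$ and $g_3$ are conditional expectations of $F_{B',A'}$ and $F_{B,A'}$. Symmetry in $(v,y)$ gives
$$
g_1(Y)-g_1(Y')=\bigl[g_2(X,Y)-g_2(X,Y')\bigr]+\bigl[g_3(Y',X,Y)-g_3(Y,X,Y')\bigr].
$$

We take second moments, also over the suppressed variables. By Assumption 1(ii), that of the left side is at least $2\delta\|F_{B,A}\|^2$. That of the first bracket equals $2\|\Pi_{ij}F_{B',A'}\|^2$, where
$$
\Pi_{ij}=\mathbb E[\,\cdot\mid X_i,Y_{ij}]-\mathbb E[\,\cdot\mid X_i]
$$
acts on the variable $W_i$. That of the second bracket is at most $4L\|F_{B,A'}\|^2$, since $Q_x\le L\mu$. Hence
$$
\delta\|F_{B,A}\|^2\le2\|\Pi_{ij}F_{B',A'}\|^2+4L\|F_{B,A'}\|^2. \tag{3}
$$

*Step 2: Summation.* The views are conditionally independent, so $\Pi_{i1},\dots,\Pi_{ik}$ are mutually orthogonal projections. In case (ii), first average (3) over $j$. In both cases, sum over $|B|=m$, $s\in B$, $|A|=l$ and $i\notin A$.

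For given $(B',A',i)$, each $\Pi_{ij}$ then appears with total weight at most $w$, where $w=2$ in case (i) and $w=4/k$ in case (ii). Therefore
$$
\delta m(b-l)\,a_{m,l}\le2w(l+1)\,a_{m-1,l+1}+4Lm(l+1)\,a_{m,l+1}.
$$
Define
$$
\omega_l=(8L/\delta)^l\Big/\binom bl,\qquad \tilde a_{m,l}=m!\,(2L/w)^m\,\omega_l\,a_{m,l}.
$$
For $m\ge1$ and $l<b$, the inequality becomes
$$
\tilde a_{m,l}\le\tfrac12(\tilde a_{m-1,l+1}+\tilde a_{m,l+1}). \tag{4}
$$

*Step 3: Iteration.* Let $J=\lfloor\delta b/(24L)\rfloor$. Then $m\le4k\log b\le J\le b/2$. The sequence $\omega_0,\dots,\omega_J$ is decreasing, and
$$
\omega_J\le\bigl(8LJ/(\delta b)\bigr)^J\le3^{-J}\le b^{-4k}.
$$
Iterate (4), starting at $(m,0)$, until the first index is $0$ or the second is $J$. In the former case the second index is at least $m$. Since $2L/w\ge1$, we obtain
$$
\tilde a_{m,0}\le\max\bigl\{\omega_m,\ m!\,(2L/w)^m\,b^{-4k}\bigr\}.
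$$
As $m!\binom bm\ge(b/2)^m$, it follows that
$$
a_{m,0}\le\max\bigl\{(8w/(\delta b))^m,\ b^{-4k}\bigr\}.
$$
Because $2\le k\le b$, the first term is the larger one in both cases. It equals the stated bound. ∎

For an i.i.d. background, the corresponding fact is elementary.

**Lemma 7.** *Let $\nu$ be admissible, and let $F$ be a symmetric function of $M+m$ points with $|F|\le1$. There is $\Psi\in L^2(\mu^m)$ with $\|\Psi\|^2\le m!\,(2/M)^m$ such that*
$$
F(v\otimes\nu^{\otimes M})=\langle\Psi,v\rangle
$$
*for all $v\in L^2(\mu^m)$ that integrate to zero in each variable.*

*Proof.* Let $\Psi$ be the Hoeffding component of $F$ under $\nu^{\otimes(M+m)}$ indexed by the first $m$ variables. Components of lower order vanish against $v$, which gives the identity. There are $\binom{M+m}m\ge M^m/m!$ orthogonal components with the same $L^2(\nu^m)$-norm as $\Psi$. Finally, $\mu\le2\nu$. ∎

## B. Proof of the main result

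### B.1. Proof overview

We replace one row at a time, and expand the law of that row in powers of $u_X$. Terms of degree at most $r$ cancel between the two augmentations. Lemma 6 bounds the others, but loses a factor $\sqrt k$. To recover this factor, we use the randomness of the observations $X_i$ to control the linear term. An identity for elementary symmetric polynomials then passes the gain on to all higher terms.

### B.2. Proof of Theorem 1

*Step 1: Parameters.* Put $t=r^2kL/(\delta n)$. We may assume that the claimed bound is below one, so that $t\le10^{-4}n^{-1/r}$. Set
$$
b=\lfloor n/(6r)\rfloor,\qquad\eta^2=16/(\delta b),\qquad\varepsilon=\eta\sqrt{kL}.
$$
Then $b\ge\max\{3,n/(12r)\}$, and
$$
\frac{200\,kL\log b}{\delta b}\le2400\,t\,\frac{\log n}r\le1 .
$$
Thus Lemma 6 applies. Moreover, $k\le n$ and $\varepsilon^2\le96t$. Hence $\varepsilon\le\frac14$ and $(2\varepsilon)^r\sqrt k\le1$.

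*Step 2: Expansion.* For signed measures $A,V$ on arrays with $k$ columns, let $AV$ be the product measure obtained by stacking rows. Identify measures that agree on all bounded column-symmetric functions. The product is then commutative. The norm
$$
|A|=\sup\{|F(A)|:\ F\text{ column-symmetric},\ |F|\le1\}
$$
is submultiplicative. It does not change if Hilbert-valued $F$ are allowed.

Let $U=\mu^{\otimes k}$, $P_x=Q_x^{\otimes k}$ and $P=\mathbb EP_X$. The augmented data have law $P^n$. For $B\subseteq[k]$, consider the one-row measure with $u_x$ in the columns $B$ and $\mu$ in the others. Let $e_m(x)$ be the sum of these measures over $|B|=m$. Then
$$
P_x=U+\sum_{m=1}^ke_m(x),\qquad\mathbb E\,e_1(X)=0 .
$$
Primes denote the same objects for the second augmentation. By hypothesis, $\mathbb Ee_m=\mathbb Ee'_m$ for $m\le r$.

For $m\ge2$, a term of $e_{m-1}e_1$ has $u_x$ in a set $B$ of columns of the first row, and in one column $j$ of the second. If $j\notin B$, exchange the two entries of column $j$. This gives
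$$
e_{m-1}e_1=m\,e_mU+c_m, \tag{5}
$$
where $c_m$ collects the terms with $j\in B$. There are $(m-1)\binom k{m-1}\le k^{m-1}$ such terms.

*Step 3: A seminorm.* For a family $A=(A_x)$ of signed measures, define
$$
\|A\|_\ell=\sup_F\,\bigl(\mathbb E\|F(A_XP^\ell)\|^2\bigr)^{1/2},
$$
where $F$ ranges over Hilbert-valued column-symmetric functions with $\|F\|\le1$. For primed families, $X$ is drawn from $\pi'$, but the background is still $P^\ell$. If $V$ does not depend on $x$, integrating it out shows that $\|AV\|_\ell\le|V|\,\|A\|_\ell$. In particular, $\|A\|_\ell$ is non-increasing in $\ell$.

Let $\mathcal B$ be a family of $m$-subsets of the positions in one or two spare rows. Let $A_x$ be the sum, over $B\in\mathcal B$, of the measure with $u_x$ at $B$ and $\mu$ elsewhere. Since $u_x$ has mass zero, the term indexed by $B$ sees only the Hoeffding component $F_B$. Lemma 6(i) and the Cauchy–Schwarz inequality give
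$$
F(A_xP^b)=\langle\Psi,u_x^{\otimes m}\rangle,\qquad\Psi=\sum_{B\in\mathcal B}F_B,\qquad\|\Psi\|^2\le|\mathcal B|\,\eta^{2m}. \tag{6}
$$
Here each $F_B$ is regarded as an element of $L^2(\mu^m)$, with values in the range space of $F$.

By (2), $\|\langle\Psi,u_x^{\otimes m}\rangle\|^2\le L^m\|\Psi\|^2$ for every $x$. Using $\|K\|_{op}\le1$ in one variable and (2) in the others, we also have
$$
\mathbb E\|\langle\Psi,u_X^{\otimes m}\rangle\|^2\le L^{m-1}\|\Psi\|^2 .
$$
Consequently,
$$
\|e_m\|_b\le\sqrt k\,\eta\,\varepsilon^{m-1},\qquad\|c_m\|_b\le\eta\,\varepsilon^{m-1},\qquad|(P-U)P^b|\le\sum_{m\ge2}\varepsilon^m\le2\varepsilon^2 . \tag{7}
$$

We also need that, for every family $A$,
$$
\|Ae_m\|_{\ell+b}\le\varepsilon^m\|A\|_\ell . \tag{8}
$$
To see this, fix the values $z$ of the rows that belong to $A_xP^\ell$, and apply (6) to the remaining $1+b$ rows. This produces a Hilbert-valued function $\Psi(z)$, which is column-symmetric in $z$, does not depend on $x$, and has norm at most $k^{m/2}\eta^m$. By Fubini's theorem,
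$$
F\bigl(A_x\,e_m(x)\,P^{\ell+b}\bigr)=\bigl\langle\Psi(A_xP^\ell),\,u_x^{\otimes m}\bigr\rangle ,
$$
and (8) follows from (2). The bounds (8) and the first two bounds of (7) hold equally for primed families.

*Step 4: Removing the factor $\sqrt k$.* For $\ell\ge b$, let
$$
z_\ell=\max_{2\le m\le k}\ \varepsilon^{1-m}\max\{\|e_m\|_\ell,\|e'_m\|_\ell\}.
$$
By (7), $z_b\le\sqrt k\,\eta$.

If $F$ is a column-symmetric function of $\ell+1$ augmented rows, the variables $\mathbb E[F\mid X_i]-\mathbb EF$ are mutually orthogonal projections of $F$ with equal norms. Hence the family $(P_x-P)$ has seminorm at most $(\ell+1)^{-1/2}\le\eta$. Now
$$
e_1(x)=(P_x-P)-\sum_{m\ge2}\bigl(e_m(x)-\mathbb Ee_m\bigr),
$$
and centering does not increase the seminorm. Therefore
$$
\|e_1\|_\ell\le\eta+2\varepsilon z_\ell . \tag{9}
$$
The same bound holds for $e'_1$. Indeed, $F(e_1(x)P^\ell)$ is a fixed linear function of $u_x$. Its second moment depends only on $K$, and $K=K'$.

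Write one background row as $P=U+(P-U)$. By (5), (7) and (8),
$$
\begin{aligned}
\|e_m\|_{\ell+b+1}&\le\|e_mU\|_{\ell+b}+2\varepsilon^2\|e_m\|_\ell\\
&\le\frac{\varepsilon^{m-1}}m\bigl(\|e_1\|_\ell+\eta\bigr)+2\varepsilon^2\|e_m\|_\ell ,
\end{aligned}
$$
and likewise for $e'_m$. With (9) and $m\ge2$, this gives
$$
z_{\ell+b+1}\le\eta+2\varepsilon z_\ell .
$$
Let $\ell_*=b+r(b+1)$, and note that $\ell_*\le n/2-1$. After $r$ iterations,
$$
z_{\ell_*}\le2\eta+(2\varepsilon)^r\sqrt k\,\eta\le3\eta . \tag{10}
$$

*Step 5: Replacement.* Since $P-P'=\sum_{m>r}(\mathbb Ee_m-\mathbb Ee'_m)$, the bound (10) gives
$$
|(P-P')P^{\ell_*}|\le6\eta\sum_{m>r}\varepsilon^{m-1}\le8\eta\varepsilon^r .
$$
Exchanging the two augmentations gives the same bound with background $(P')^{\ell_*}$. In the identity
$$
P^n-(P')^n=\sum_{i=0}^{n-1}(P-P')\,P^i\,(P')^{n-1-i},
$$
every term contains at least $\ell_*$ background rows of one kind. Therefore
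$$
d_{\rm TV}\bigl(f(\Phi\mathcal X),f(\Phi'\mathcal X')\bigr)\le\tfrac12|P^n-(P')^n|\le4n\eta\varepsilon^r\le\sqrt{3072\,r\,n/\delta}\;(96t)^{r/2}.
$$
Finally, $3072\,r\le79^r$ for $r\ge2$, and $96\cdot79\le10^4$. ∎

## C. Proof of Theorem 2

We may assume $k\le n$. Otherwise, use the construction for $k=n$ and ignore the other columns. Let
$$
M=\min\{\lfloor L\rfloor-1,\ \lfloor n/k\rfloor\}.
$$
Then $\min\{kL/3,\,n/2\}\le kM\le n$, so that $n(kM/n)^r\to\infty$.

*Step 1: Construction.* Let $\Lambda$ be the Legendre polynomial of degree $r+1$. The two densities $(1\pm\Lambda)/2$ on $[-1,1]$ have mean zero. Their moments agree up to order $r$ and differ at order $r+1$. Let $\vartheta$ be the quantile function of either one.

A data point is a uniform element $(c,s,a,\omega)$ of $[M]\times\{\pm1\}^k\times[k]\times[0,1]$. We call $c$ its cell and $s$ its signs. To generate a view, draw a new uniform point. With probability $\frac12$, overwrite its cell by $c$, and its $a$th sign by a random sign with mean $\vartheta(\omega)$.

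A view is marginally uniform, and $q_x\le\frac12+M\le L$. Since $Q_x$ is an equal mixture of $\mu$ and another kernel with marginal $\mu$, we have $\|K\|_{op}\le\frac14$. The $r$-view law involves only the first $r$ moments of $\vartheta$, so it is the same for both choices.

For $c\in[M]$ and $a\in[k]$, let $D_{ca}$ be the sum of the $a$th signs of those views in the first row that lie in cell $c$. Let $S_{ca}$ be the same sum over the whole array, and put
$$
f=\sum_{c,a}S_{ca}^{\,r+1}.
$$
This statistic is symmetric.

*Step 2: Means.* Expand $S_{ca}^{r+1}$ as a sum over tuples of views. A term has the same mean under both augmentations, unless it consists of $r+1$ distinct views from one row. In that case its mean is $\mathbb E[(\vartheta/2)^{r+1}]/(Mk)$. The two means of $f$ therefore differ by at least $nk^{r+1}/C$.

*Step 3: Variances.* The variables $D_{ca}$ are centered and uncorrelated. They satisfy $|D_{ca}|\le k$ and $\mathbb ED_{ca}^2\le2k/M$. Put $\sigma^2=nk/M$, so that $k\le\sigma$. Let $\bar S_{ca}=S_{ca}-D_{ca}$, which is independent of the first row. For $2\le p\le2r$, Rosenthal's inequality gives
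$$
\mathbb E|\bar S_{ca}|^p\le C\bigl((n\,\mathbb ED_{ca}^2)^{p/2}+n\,\mathbb E|D_{ca}|^p\bigr)\le C\sigma^p .
$$

Next, condition on $X_1$ and on the cells of its views, and let $N_c$ of these views lie in cell $c$. For all but one value of $a$, the variable $D_{ca}$ is a sum of $N_c$ independent fair signs, so that $\|D_{ca}^2\|_{L_2}\le\sqrt3N_c$. The remaining value of $a$ contributes at most $\sum_cN_c^2\le k^2$ to $\sum_{c,a}D_{ca}^2$. Hence
$$
\Bigl\|\sum_{c,a}D_{ca}^2\Bigr\|_{L_2}\le3k^2 .
$$

Deleting the first row changes $f$ by $\sum_{l=1}^{r+1}\binom{r+1}l\Delta_l$, where
$$
\Delta_l=\sum_{c,a}D_{ca}^l\,\bar S_{ca}^{\,r+1-l}.
$$
Since the $D_{ca}$ are uncorrelated,
$$
\|\Delta_1\|_{L_2}^2\le C\cdot Mk\cdot(k/M)\cdot\sigma^{2r}=Ck^2\sigma^{2r}.
$$
For $l\ge2$, Minkowski's inequality, applied conditionally on the first row, gives
$$
\|\Delta_l\|_{L_2}\le C\sigma^{r+1-l}\,k^{l-2}\cdot3k^2\le Ck\sigma^r .
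$$
By the Efron–Stein inequality [2], the variance of $f$ is at most $n$ times the mean square change caused by deleting a row. Thus $\mathrm{Var}f\le Cnk^2\sigma^{2r}$ under both augmentations.

The squared difference of the means, divided by either variance, is at least $n(kM/n)^r/C$. This tends to infinity, and Chebyshev's inequality completes the proof. ∎

## D. Proof of Theorem 3

We may assume that $\kappa$ is smaller than any given absolute constant. Then $kL\le\sqrt n$, and Appendix B applies with $r=2$. In particular,
$$
\eta^2\asymp\frac1{\delta n},\qquad n\eta\varepsilon^2\le C\kappa .
$$

We now consider measures on any number of points, and identify them if they agree on symmetric functions. The norm $|\cdot|$ is likewise taken over symmetric functions, so the bounds of Appendix B remain valid.

Let $T=\mathbb E[u_X\otimes u_X]=\sum_a\lambda_a\psi_a\otimes\psi_a$. In product notation,
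$$
e_m(x)=\binom km u_x^m\mu^{k-m},\qquad\mathbb Ee_2=\binom k2T\mu^{k-2}.
$$
For $j=1,2$ and admissible $\nu$, Lemmas 6(ii) and 7, together with (2), give
$$
|T^jP^b|\le\bigl(2\eta^2\sqrt L/k\bigr)^j,\qquad|T^2\nu^M|\le CL/M^2 . \tag{11}
$$

For $\mathbf t=(t_1,\dots,t_M)$, let $G(\mathbf t)=\mathbb E[\nu_{t_1}\cdots\nu_{t_M}]$. Put $\tau_i^2=(k-1)/(ik)$, and let $\mathbf t_i$ consist of $ik$ copies of $\tau_i$. Define
$$
\Gamma_i=G(\mathbf t_i),\qquad H_i=P^{n-i}\,\Gamma_i .
$$
The surrogates have law $H_n$. We pass from $P^n$ to $H_{i_0}$, where $i_0=\lceil2560\,L\log n\rceil\le n/2$, and then increase $i$ one step at a time.

*Step 1: Gaussian interpolation.* All scales below lie in $[0,i_0^{-1/2}]$. Consider the random set $A=\{y:|\zeta(y)|>\sqrt{i_0}/8\}$. By (2), $\zeta(y)$ has variance at most $L$ for almost every $y$. Hence
$$
p:=\mathbb E\mu(A)\le2e^{-i_0/(128L)}\le2n^{-20}.
$$
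For $v\in L_0^2(\mu)$, let $\varrho_t(v)$ be $(1-\chi'(t\zeta))\,v$ minus its $\mu$-mean. This is linear in $v$, and $|\varrho_t(v)|\le2\|v\|\,\mu(A)^{1/2}$. Differentiation gives
$$
\partial_t\nu_t=\zeta-\varrho_t(\zeta),\qquad\partial_{\xi_a}\nu_t=t\sqrt{\lambda_a}\,\bigl(\psi_a-\varrho_t(\psi_a)\bigr). \tag{12}
$$

Differentiate $G$, expand $\zeta$, and integrate by parts in each $\xi_a$. This yields
$$
\partial_{t_l}G(\mathbf t)=\sum_{l'\ne l}t_{l'}\,T\,G(\mathbf t^{ll'})+O(ML\sqrt p),
$$
where $\mathbf t^{ll'}$ omits coordinates $l$ and $l'$, and errors are measured in $|\cdot|$. For $M\le nk$, integration along the segment $\mathbf s$ from $\mathbf t$ to $\mathbf t'$ gives
$$
G(\mathbf t')-G(\mathbf t)=\sum_{l<l'}\int T\,G(\mathbf s^{ll'})\,d(s_ls_{l'})+O(n^{-6}). \tag{13}
$$
The signed weights $d(s_ls_{l'})$ have total absolute mass at most
$$
\|\mathbf t-\mathbf t'\|_1\,\max\{\|\mathbf t\|_1,\|\mathbf t'\|_1\}.
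$$

*Step 2: The first $i_0$ rows.* By (10), replacing $P^{i_0}$ by $U^{i_0}$ in $P^n$ costs at most $Ci_0\eta\varepsilon$. Next apply (13) from $\mathbf 0$ to $\mathbf t_{i_0}$, where the absolute mass is at most $i_0k^2$. With (11), we obtain
$$
|P^n-H_{i_0}|\le Ci_0\,k\eta^2\sqrt L\le C\,\frac{kL^{3/2}\log n}{\delta n}\le C\kappa .
$$
The last inequality uses $L\le\sqrt n$.

*Step 3: One further row.* Let $i_0\le i<n$. Apply (13) from $(\mathbf t_i,0,\dots,0)$, with $k$ zeros, to $\mathbf t_{i+1}$. These vectors are at $\ell_1$-distance at most $2k/\sqrt i$, and their $\ell_1$-norms are at most $k\sqrt{i+1}$. The weights therefore have absolute mass at most $3k^2$. Their signed mass is
$$
\binom{(i+1)k}2\tau_{i+1}^2-\binom{ik}2\tau_i^2=\binom k2 .
$$

After reordering, each vector $\mathbf s^{ll'}$ that occurs is within $\ell_1$-distance $3k/\sqrt i$ of $\mathbf t_i$ followed by $k-2$ zeros. A second application of (13) replaces $G(\mathbf s^{ll'})$ by $\Gamma_i\mu^{k-2}$, and gives
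$$
\Gamma_{i+1}=\Gamma_i\,(U+\mathbb Ee_2)+E_i+O(n^{-5}).
$$
Here $E_i$ is a signed mixture, of absolute mass at most $Ck^4$, of measures $T^2G(\mathbf s)$. Each such $\mathbf s$ has at least $ik-4$ equal coordinates. Consequently,
$$
H_{i+1}-H_i=P^{n-i-1}\Bigl(E_i-\Gamma_i\sum_{m\ge3}\mathbb Ee_m\Bigr)+O(n^{-5}). \tag{14}
$$
If $n-i-1\ge\ell_*$, then (10) and (11) bound the norm of (14) by
$$
C\,(k^2L\eta^4+\eta\varepsilon^2). \tag{15}
$$

*Step 4: Few augmented rows remain.* Otherwise $i\ge n/2$. Put $M=ik$ and $\nu=\nu_{\tau_i}$. Conditioning on $\zeta$ and using (11) gives $|E_i|\le Ck^2L/n^2$.

To bound the other terms, let $F$ be a symmetric function of $M+m$ points with $|F|\le1$. By Lemma 7, there is a kernel $\Psi=\Psi(\zeta)$ such that
$$
F(u_x^{m-1}\nu^{M+1})=\langle\Psi,u_x^{\otimes(m-1)}\rangle .
$$
Put $\beta_m^2=(m-1)!\,(2L/M)^{m-1}$. The same lemma gives
$$
L^{m-1}\|\Psi\|^2\le\beta_m^2,\qquad|u_x^{m-1}\nu^M|\le\beta_m .
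$$

Write $u_X=\sum_a\sqrt{\lambda_a}\,\gamma_a(X)\psi_a$, where the $\gamma_a$ are orthonormal in $L^2(\pi)$. By (12) and Gaussian integration by parts,
$$
\mathbb E[\xi_a\nu^{M+1}]=(M+1)\,\tau_i\sqrt{\lambda_a}\;\mathbb E\bigl[(\psi_a-\varrho_{\tau_i}(\psi_a))\,\nu^M\bigr].
$$
Multiply by $\gamma_a(x)\,u_x^{m-1}$, apply $F$, and sum over $a$. This gives
$$
F(u_x^m\Gamma_i)=\frac{\bigl\langle\sum_a\gamma_a(x)\,\mathbb E[\xi_a\Psi],\ u_x^{\otimes(m-1)}\bigr\rangle}{(M+1)\tau_i}+\mathbb E\,F\bigl(\varrho_{\tau_i}(u_x)\,u_x^{m-1}\nu^M\bigr).
$$
The series converges in $L^2(\pi)$. By Bessel's inequality, its squared norm is
$$
\sum_a\|\mathbb E[\xi_a\Psi]\|^2\le\mathbb E\|\Psi\|^2 .
$$
Since $(M+1)\tau_i\ge k\sqrt n/2$, we conclude that
$$
\mathbb E\,|F(u_X^m\Gamma_i)|\le\beta_m\Bigl(\frac2{k\sqrt n}+2\sqrt{Lp}\Bigr)\le\frac{C\beta_m}{k\sqrt n}.
$$
Multiplying by $\binom km\le k^m/m!$ and summing over $m$ gives
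$$
\Bigl|\Gamma_i\sum_{m\ge3}\mathbb Ee_m\Bigr|\le\frac C{\sqrt n}\sum_{m\ge3}\Bigl(\frac{4kL}n\Bigr)^{(m-1)/2}\le\frac{CkL}{n^{3/2}} .
$$
Thus (15) bounds the norm of (14) in this case too.

*Step 5: Summation.* Adding the bounds over $i$ gives
$$
|P^n-H_n|\le C\kappa+Cn\,(k^2L\eta^4+\eta\varepsilon^2)\le C(\kappa+\kappa^2)\le C\kappa .\qquad∎
$$

## E. The remaining proofs

*Proof of Proposition 4.* We first truncate the densities without changing $\pi$ or $\mu$. Let $h(x,y)=q_x(y)\,\mathbb I\{q_x(y)>L\}$, whose norm in $L^2(\pi\otimes\mu)$ is $\theta$. Let $h_1(x)$ and $h_2(y)$ be its marginal integrals, and let $s\le\theta^2/L$ be its total integral. Define
$$
\tilde q=\frac{q-h+h_1+h_2}{1+s}.
$$
This is the density of an augmentation with the same $\pi$ and $\mu$, and $\tilde q\le3L$.

On centered functions, the associated operator has norm at most $\sqrt{1-\delta}+\theta\le1-\delta/4$. The new augmentation therefore has gap at least $\delta/4$, and Theorem 3 applies to it. Since $\tilde q\ge(q-h)/(1+s)$, the two arrays can be coupled so that they differ with probability at most $2nks\le2nk\theta^2$.

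It remains to compare the surrogates. We have
$$
(1+s)(\tilde q-1)=(q-1)-(h-h_1-h_2+s).
$$
The last bracket is an orthogonal projection of $h$, and $\|q-1\|\le\sqrt L+\theta$. Hence $\|\tilde q-q\|\le2\theta$.

Generate both fields by integrating the centered densities against the same white noise on $L^2(\pi)$. Then $\mathbb E\|\zeta-\tilde\zeta\|^2\le4\theta^2$. Given the fields, the Kullback–Leibler divergence between the two surrogate samples is at most $2nk\tau^2\|\zeta-\tilde\zeta\|^2$. By Pinsker's inequality, their total variation distance is at most $2\sqrt k\,\theta$. The two errors add up to at most $4\sqrt{nk}\,\theta$ whenever this quantity is below one. ∎

*Proof of Corollary 5.* By Theorem 3, we may replace the augmented data by the surrogates, and then condition on $\zeta$. Write $\nu_\tau=(1+v)\mu$.

(i) The measure $\nu_\tau$ is admissible, and $\mathcal R_\mu\le2\mathcal R_{\nu_\tau}$.

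(ii) We have
$$
\mathcal E_\mu\le\mathcal E_{\nu_\tau}+\|v\|\le\mathcal E_{\nu_\tau}+\|\zeta\|/\sqrt n .
$$
Since $\|K\|_{op}\le1$, the norm $\|\zeta\|$ is a $1$-Lipschitz function of $(\xi_a)$, with mean at most $\sqrt{\mathrm{Tr}\,K}$. By Gaussian concentration [2], it exceeds its mean by more than $\sqrt{2\log(1/\beta)}$ with probability at most $\beta$.

(iii) We may assume $\mu(A)\le\frac12$. Collapse the complement of $A$ to a single point. The Kullback–Leibler divergence of $\nu_\tau$ from $\mu$ is then at most $2\int_Av^2\,d\mu$. By (2), this has mean at most $8\tau^2L\mu(A)$. Multiply by $nk$ and apply Pinsker's inequality. ∎
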